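# Tight Average-Case Bounds for Recursive Vessel Speed Optimization with Equal Legs and Random Time Windows

Claude

*Autonomous unpublished manuscript*

Fuel-optimal speeds on a fixed route can be computed in $O(n^2)$ time by repeatedly fixing the most violated time window. We study this algorithm for equally spaced ports whose windows have a common width and are shifted independently over a fixed range larger than that width. For uniform shifts, the expected time is $\Theta(n^{3/2})$ if the voyage starts and ends on schedule, and $\Theta(n^{5/4}\ln^{1/4}n)$ if both end times are extreme. For shifts uniform on a fixed finite grid and end times on schedule, it is $\Theta(n^2)$. The $\Theta(n^{3/2})$ bound also holds for the standard Douglas–Peucker algorithm on uniform noise that exceeds its tolerance.

**Keywords:** maritime transportation; speed optimization; average-case analysis; line simplification

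## 1. INTRODUCTION

The fuel burned by a ship depends strongly on its speed, so routing methods that account for fuel must optimize speeds on every route they examine [9]. The time needed for a typical route therefore matters as much as the time needed for the worst one.

The speed optimization problem (SOP) [4] concerns a ship visiting nodes $0,\ldots,n$ in order. Leg $i$ has length $d_i$, the maximum speed is $\bar v$, and the fuel cost per unit of distance is a convex non-decreasing function $\varphi$ of speed. With $t_0$ and $t_n$ given, the other arrival times are chosen to

$$\text{minimize } \sum_{i=0}^{n-1} d_i\,\varphi\!\left(\frac{d_i}{t_{i+1}-t_i}\right) \tag{1}$$

subject to

$$\underline t_i\le t_i\le \bar t_i\quad(0<i<n),\qquad t_{i+1}-t_i\ge d_i/\bar v\quad(0\le i<n). \tag{2}$$

Norstad, Fagerholt and Laporte [9] proposed the following recursion, which starts from $(0,n)$.

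**Algorithm 1.** *Call* $(s,e)$, with $t_s$ and $t_e$ fixed.

1. Compute the arrival times given by a constant speed from $s$ to $e$. Return if all of them lie in their windows.
2. Choose a node $p$ whose window is missed by the largest amount, breaking ties arbitrarily. Fix $t_p$ at the nearer end of that window.
3. Call $(s,p)$ and $(p,e)$.

The running time is proportional to $T$, the sum of $e-s$ over all calls. Hvattum, Norstad, Fagerholt and Laporte [6] proved that the algorithm is exact and that $T=O(n^2)$. We determine how far this bound can be improved on random instances.

Let $d_i=1$ for all $i$, let $\mu>4$ be the scheduled duration of a leg, and fix a half-width $w\in[0,1)$. The windows are

$$[\underline t_i,\bar t_i]=[\mu i+X_i-w,\ \mu i+X_i+w], \tag{3}$$

where the shifts $X_i\in[-1,1]$ are independent and identically distributed. Every instance is feasible when $\bar v\ge1/(\mu-4)$. We assume that there are $\gamma\ge0$ and $c_0,C_0>0$ such that

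$$c_0x^\gamma\le \mathbb P(1-\sigma X_i\le x)\le C_0x^\gamma\qquad(0<x\le2,\ \sigma=\pm1). \tag{4}$$

The uniform law on $[-1,1]$ has $\gamma=1$. The uniform law on a finite set containing $\pm1$ has $\gamma=0$.

We call $y_i=t_i-\mu i$ the *offset* of node $i$, and put $h=1-w$. The end offsets $y_0,y_n$ are deterministic and lie in $[-h,h]$. Their distance from the extreme values $\pm h$ is measured by

$$M=h-\min\{|y_0|,|y_n|\}.$$

For fixed end offsets with $M>0$, such as $y_0=y_n=0$, we prove

$$\mathbb E\,T=\Theta\big(n^{1+1/(\gamma+1)}\big). \tag{5}$$

Thus every exponent in $(1,2]$ occurs, and random shifts by whole days can already attain the worst-case order. For shifts uniform on $[-1,1]$ we prove, with constants depending only on $w$,

$$\mathbb E\,T=\Theta\big(n^{3/2}\sqrt M+n^{5/4}\ln^{1/4}n\big). \tag{6}$$

These bounds concern Algorithm 1 and not the SOP itself. Schoot Uiterkamp, Gerards and Hurink [12] solve the SOP in $O(n\log n)$ time. Its solution is also a taut string in the sense of Dantzig [1], which the funnel technique of Lee and Preparata [7] finds in linear time. Methods that fix the largest violation are nevertheless reported to be fast in practice, and their quadratic behavior is regarded as pathological [12].

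For $w=0$, Algorithm 1 is the splitting procedure of Ramer [11] and of Douglas and Peucker [3]. Hershberger and Snoeyink [5] showed that this procedure is quadratic in the worst case, and gave an $O(n\log n)$ implementation using convex hulls. An expected time of $O(n\log n)$ is sometimes quoted for the plain version, without a probability model [13]. We show that it fails for uniform noise.

The average-case results known to us concern convex problems. Quickhull takes linear expected time on uniform points in a convex region [10], and Daskalakis, Diakonikolas and Yannakakis [2] analyze the number of splits on random convex curves. Closest in technique is the $\Theta(n^{3/2})$ smoothed bound of Manthey and Tantau [8] for quicksort. Propositions 2 and 3 use the same balance between a linear trend and bounded noise. In [8] an adversary supplies the trend, whereas here the algorithm creates it from data that have none.

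Section 2 illustrates this mechanism. Section 3 proves (5) in Proposition 5, (6) in Proposition 11, and the consequence for line simplification in Proposition 12.

## 2. EXAMPLE

Take $n=10$, $w=0.5$, $y_0=y_{10}=0$, and the hand-picked shifts

$$(X_1,\ldots,X_9)=(0.3,\,-0.8,\,0.9,\,-0.2,\,-0.9,\,0.8,\,0.1,\,-0.8,\,1.0).$$

Table 1 lists the calls that contain node 0. No other call finds a violation, and $T=51$.

**TABLE 1.** Calls containing node 0.

| Call | Chosen node $p$ | Violation | Offset $y_p$ |
|---|---|---|---|
| (0,10) | 9 | 0.500 | 0.5 |
| (0,9) | 8 | 0.744 | −0.3 |
| (0,8) | 6 | 0.525 | 0.3 |
| (0,6) | 5 | 0.650 | −0.4 |
| (0,5) | 3 | 0.640 | 0.4 |
| (0,3) | 2 | 0.567 | −0.3 |
| (0,2) | none | 0 | |

Each chosen node receives an offset close to $\pm h$. This tilts the next trial schedule and draws the next largest violation toward the same end.

Informally, the most extreme of $k$ uniform shifts falls short of $\pm1$ by about $1/k$, while a tilt of $\lambda$ per leg costs $\lambda k$. A call therefore removes about $\lambda^{-1/2}$ nodes. Node 0 keeps $\lambda$ of order $1/n$, which gives about $\sqrt n$ long calls.

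When $M=0$, every second long call has two nearly equal end offsets and a much smaller tilt. Such a call retains the end that is farther from $\pm h$. That distance behaves like a running maximum and grows to order $\sqrt{(\ln n)/n}$. This is the source of the second term in (6).

## 3. ANALYSIS OF ALGORITHM 1

Throughout, $n$ is large, and $c,C$ are positive constants that depend on $w$ and the law of the shifts. They may change from line to line.

A call $(s,e)$ has *length* $m=e-s$ and *slope* $\lambda=|y_e-y_s|/m$. Its trial offsets $\ell(i)$ interpolate linearly between $y_s$ and $y_e$. For each *side* $\sigma=\pm1$, the *origin* $o^\sigma$ is the end with the smaller value of $\sigma y$. In a tie, take $o^+=s$ and $o^-=e$.

Put $a_i^\sigma=1-\sigma X_i\ge0$. The *score* of an interior node $i$ on side $\sigma$ is $a_i^\sigma+\lambda|i-o^\sigma|$, and $R^\sigma$ is the least such score. The ship is early ($\sigma=1$) or late ($\sigma=-1$) at $i$ by

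$$\sigma(X_i-\ell(i))-w=h-\sigma y_{o^\sigma}-\big(a_i^\sigma+\lambda|i-o^\sigma|\big), \tag{7}$$

when this quantity is positive.

The chosen node $p$ is the *pivot*. If its violation is on side $\sigma$, it attains $R^\sigma$ and receives the offset $y_p=\sigma(h-a_p^\sigma)$. Since $\sigma\ell(p)<\sigma y_p\le h$, all fixed offsets lie in $[-h,h]$ by induction. Hence $\lambda\le2/m$.

We say that the origin $o^\sigma$ *moves* to $p$. The child in which $p$ replaces $o^\sigma$ is the *successor*. The interval between $o^\sigma$ and $p$ is the *jump*, and its length is $J$. The *gap* of a fixed node is $g_i=h-|y_i|$. Then

$$g_p\le a_p^\sigma\le R^\sigma,\qquad \lambda J\le R^\sigma. \tag{8}$$

No node is a pivot twice, so there are at most $2n$ calls and $T\le2n^2$. The calls without a pivot have total length $n$.

**Proposition 1.** *For shifts uniform on $[-1,1]$, there are an absolute constant $C_1\ge1$ and an event $G$ of probability at least $1-2n^{-4}$ on which every call with $m\ge2$ satisfies*

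$$R^\pm\le C_1\Big(\sqrt{\lambda\ln n}+\frac{\ln n}{m}\Big),\qquad R^\pm\le C_1\sqrt{\frac{\ln n}{m}},$$

*and every jump satisfies $J\le C_1\sqrt{(\ln n)/\lambda}$.*

**Proof.** Let $G$ be the event that, for every $L$ and $\sigma$, each run of $L$ consecutive interior nodes contains a node with $a_i^\sigma\le12(\ln n)/L$. A given run and side fail with probability at most $n^{-6}$, which gives the bound on $\mathbb P(G)$.

On $G$, the $L$ nodes next to the origin give $R^\sigma\le12(\ln n)/L+\lambda L$ for $1\le L<m$. Taking $L=\min\{m-1,\lceil\sqrt{(\ln n)/\lambda}\,\rceil\}$ yields the first inequality. The second follows from $\lambda\le2/m$ if $m\ge\ln n$, and from $R^\sigma\le3$ otherwise. The bound on $J$ follows from the first inequality and (8) if $\lambda\ge(\ln n)/m^2$, and from $J\le m$ otherwise. ∎

The next two propositions bound the number of calls from above and from below.

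**Proposition 2.** *Assume (4) with $\gamma>0$. For every integer $k\ge1$ and every $\bar\lambda>0$, the expected number of calls with length at least $4k$ and slope at most $\bar\lambda$ is $O(n(\bar\lambda k)^\gamma+n/k)$.*

**Proof.** At most $n/(4k)$ such calls have no pivot. In any other such call, the pivot $p$ has at least $k$ interior nodes to its left or to its right. Let $\sigma$ be its side, and let $b$ be the least $a_i^\sigma$ among the $k$ nearest nodes in that direction. Since $p$ has the least score,

$$a_p^\sigma\le\bar\lambda k+b.$$

For a fixed node, side and direction, $b$ is independent of $a_p^\sigma$. The inequality therefore has probability at most $C_0\,\mathbb E(\bar\lambda k+b)^\gamma$. By (4), $\mathbb P(b^\gamma>u)\le e^{-c_0ku}$, so $\mathbb E\,b^\gamma\le1/(c_0k)$. Sum over the at most $4n$ choices, and recall that distinct calls have distinct pivots. ∎

**Proposition 3.** *Assume (4). Let $\lambda_0=\lambda_0(n)\in(0,1]$ be deterministic, with $n\lambda_0^{\gamma/(\gamma+1)}\to\infty$. With probability $1-o(1)$, every set of calls with slopes at least $\lambda_0$, whose jumps have disjoint interiors and total length at least $n/7$, has at least $cn\lambda_0^{\gamma/(\gamma+1)}$ members.*

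**Proof.** Cut the interior nodes into blocks of $k=\lceil C\lambda_0^{-\gamma/(\gamma+1)}\rceil$ consecutive nodes, discarding any remainder. A block is *bad* if, for some $\sigma$, it has no node with $a_i^\sigma\le\lambda_0k$. This has probability at most $2\exp(-c_0k(\lambda_0k)^\gamma)$, which is below $1/100$ for large $C$. The blocks are independent. By Chebyshev's inequality, at most $n/(50k)$ of them are bad with probability $1-o(1)$.

The interior of a jump contains at least $J/k-3$ whole blocks. If the slope is at least $\lambda_0$, all of them except the one nearest the pivot are bad. Otherwise some node with $a_i^\sigma\le\lambda_0k$ would be more than $k$ positions closer to the origin than the pivot, and would have a smaller score.

Hence a set of $N$ calls as in the statement satisfies $n/7\le4kN+n/50$. ∎

**Proposition 4.** *Suppose that $R^\pm<M/4$ in every call of length at least $n/4$. Then there is a set of calls, each with length at least $n/4$ and slope at least $M/(4n)$, whose jumps have disjoint interiors and total length at least $n/4$.*

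**Proof.** Say that a call is *anchored* if its length is at least $n/4$, one end has gap at least $M/2$, and the gap of the other end is smaller by at least $M/4$.

By symmetry, consider an anchored call with $y_e\ge|y_s|+M/4$. Its slope is at least $M/(4n)$, and its origins are $o^-=e$ and $o^+=s$. By (7), its largest lateness is

$$h+y_e-R^->h+|y_s|,$$

whereas its largest earliness is at most $h-y_s$. Thus $e$ moves, and its replacement has gap below $M/4$ by (8). The successor is therefore anchored unless its length is below $n/4$.

It remains to find an anchored call of length at least $n/2$, since we can then follow its successors. If $\min\{g_0,g_n\}\le M/2$, the first call is anchored. Otherwise both end gaps exceed $M/2$. The first call then has a violation of at least $h-M/4>0$, its pivot has gap below $M/4$, and its longer child is anchored. ∎

**Proposition 5.** *In model (3)–(4), fix $y_0,y_n\in[-h,h]$ with $M>0$. Then $\mathbb E\,T=\Theta(n^{1+1/(\gamma+1)})$. The lower bound holds with probability $1-o(1)$, and the upper bound holds uniformly over all $y_0,y_n\in[-h,h]$.*

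**Proof.** For $\gamma=0$ the upper bound is $T\le2n^2$. For $\gamma>0$, let $L$ be a power of two. Calls with length in $[8L,16L)$ have slope at most $1/L$. Proposition 2 with $k=\lceil L^{\gamma/(\gamma+1)}\rceil$ bounds their expected number by $O(nL^{-\gamma/(\gamma+1)})$. Multiply by $16L$ and sum over $L\le n$. Calls of length below 8 add $O(n)$.

For the lower bound, with probability $1-o(1)$ every run of $\lfloor Mn/100\rfloor$ interior nodes contains, for each $\sigma$, a node with $a_i^\sigma\le M/8$. Calls of length at least $n/4$ have slope at most $8/n$, so they satisfy

$$R^\pm\le M/8+8M/100<M/4.$$

Propositions 3 and 4, with $\lambda_0=M/(4n)$, now give $\Omega(n^{1/(\gamma+1)})$ calls of length at least $n/4$. ∎

In Propositions 6–11, the shifts are uniform on $[-1,1]$, and $y_0,y_n\in[-h,h]$ may depend on $n$. A call with nonzero end offsets is *level* if they have the same sign, and *steep* otherwise.

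**Proposition 6.** *We have $\mathbb E\,T=O(n^{3/2}\sqrt M+n^{5/4}\ln^{1/4}n)$.*

**Proof.** The complement of $G$ contributes $o(1)$. Let $L$ be a power of two, and put $B=M+C_1\sqrt{(\ln n)/L}$. We claim that the number of calls with length in $[8L,16L)$, counted on $G$, has expectation $O(n\sqrt{B/L})$.

If $B>h/4$, this follows from the preceding proof. Suppose that $B\le h/4$. Each end of such a call is $0$, $n$, or the pivot of a longer call. By Proposition 1 and (8), both end gaps are at most $B$, and $R^\pm\le B$.

If the call is level, its slope is at most $B/L$. If it is steep, its slope is at least $3h/(2m)$, so $J\le m/6$. The origin that moves has an offset of sign $-\sigma$, and the pivot has one of sign $\sigma$. The successor is therefore level, with length at least $4L$ and slope at most $B/L$.

Thus the count is at most twice the number of calls with length at least $4L$ and slope at most $B/L$. Proposition 2 with $k=\lceil\sqrt{L/B}\,\rceil\le L$ proves the claim. Summing over powers of two $L\le n$ gives

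$$\mathbb E\,T\le Cn+Cn\sum_L\big(\sqrt{LM}+(L\ln n)^{1/4}\big),$$

which has the stated order. ∎

We now turn to the lower bound for small $M$. Set

$$\delta=9C_1\sqrt{\frac{\ln n}{n}},\qquad \eta=n^{-3/4}\ln n,\qquad W=\lceil\delta n/h\rceil,\qquad K=\lceil n^{1/4}\ln n\rceil .$$

Note that $W\eta=o(n^{-1/5})$. **In Propositions 7–10 we assume $M\le\delta$.**

Conditioning on $G$ would destroy independence, so we work with a property that can be read from the pivots alone. For a call with largest violation $\beta>0$, put $Q^\sigma=h-\sigma y_{o^\sigma}-\beta$. By (7), $Q^\sigma\le R^\sigma$, with equality on the side of the pivot.

Consider calls with length at least $n/4$ and end gaps at most $\delta$. Such a call is *regular* if it has a pivot, and $Q^\pm\le\delta$ if it is steep, or $Q^\pm\le\eta$ if it is level. A level call of this kind has slope at most $4\delta/n$. Proposition 1 and (8) therefore show that, on $G$, every call of length at least $n/4$ is regular.

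Regular calls behave as follows.

- A steep call has slope in $[h/n,8h/n]$, so $J\le W$. Its largest violation on side $\sigma$ is $2h-g_{o^\sigma}-R^\sigma$. Hence the origin with the smaller value of $g_{o^\sigma}+R^\sigma$ moves. The successor is level, with end gaps at most $\delta$.
- In a level call with offsets of sign $\sigma$, violations on side $\sigma$ are at most $\delta$, whereas $\beta\ge2h-\delta-\eta$. The pivot is therefore on side $-\sigma$, and the end with the smaller gap moves. The pivot has gap at most $\eta$, and both children are steep.

We follow one path of calls from $(0,n)$. If that call is level and regular, we first pass to its longer child. From then on we pass to successors, and we stop at any irregular call. A *round* consists of a steep call and, if that call is regular, the level call after it. Round $r=0,1,\ldots$ is *played* if $r<K$, all earlier calls on the path are regular, and its steep call has length at least $n/3$. Its level call then has length at least $n/3-W\ge n/4$.

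Let $\mathcal F_r$ record the pivots, their sides and their shifts for the calls on the path before round $r$. In a played round $r\ge1$, the *active* end is the one that has just moved, and the other end is *held*. In round 0 these names are assigned arbitrarily. A played round is *fresh* if $r\ge1$ and the preceding level call had $J>W$.

**Proposition 7.** *Consider a call in a played round, and condition on the pivots, sides and pivot shifts of all earlier calls on the path. Its interior shifts are independent, and each is uniform on an interval containing $[-1+\delta,1-\delta]$. At the start of a fresh round, the intervals of the $W$ nodes next to the active end contain $[-1+\eta,1-\eta]$. The expected number of played rounds that are not fresh is at most $1+Kn^{-1/5}$.*

**Proof.** The recorded data determine the ends, the slope and $Q^\pm$ of each earlier call. Apart from ties, which have probability zero, the only conditions they impose on the remaining shifts are

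$$a_i^\sigma\ge Q^\sigma-\lambda|i-o^\sigma|,$$

for each side and each earlier call containing $i$. Each condition involves one variable, so the conditional law is uniform on a product of intervals.

The right-hand side is at most $\eta$ for a level call. For a steep call it is at most $\delta$, and it is nonpositive at distance $W$ or more from the origin. In a fresh round, the $W$ nodes next to the active end are farther than $W$ from both ends of every earlier steep call. This proves the statements about intervals.

In particular, all conditional densities are at most 1. A regular level call with $J\le W$ requires $a_i^\sigma\le\eta$ at one of the $W$ nodes next to the end that moves. This has conditional probability at most $W\eta$, which proves the last statement. ∎

In a fresh round, let $\lambda$ be the slope of the steep call, and consider the side $\sigma$ whose origin is the active end. Among the $W$ nodes next to that end, take the one of least score. Write its score as $Z/\sqrt n$ and its value of $a_i^\sigma$ as $\xi/\sqrt n$, so that $\xi\le Z$. Put

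$$A=\frac1{4\lambda n}\in\Big[\frac1{32h},\frac1{4h}\Big],\qquad q(x)=\frac{e^{-Ax^2}}{x^2},\qquad x_1=\sqrt{\frac{h\ln n}{2}},\qquad x_2=\frac{x_1}{10}.$$

**Proposition 8.** *In a fresh round, conditionally on $\mathcal F_r$ and for $1\le x\le x_1$,*

$$\mathbb P(Z>x)\le3e^{-Ax^2},\qquad \mathbb P(\xi>x)\le Cq(x),$$

$$\mathbb P(\xi\ge x+1/x,\ Z\le x+3/x)\ge cq(x). \tag{9}$$

**Proof.** By Proposition 7, the law of the $W$ shifts is within total variation distance $W\eta$ of the uniform law on $[-1,1]^W$. Since $q(x)\ge n^{-1/8}/x_1^2$, this error is $o(q(x))$. We may therefore use the uniform law.

As $W\delta^2=o(1)$, uniformly for $0\le u\le\delta\sqrt n$ we have

$$\mathbb P(Z>u)=\prod_{j=1}^W\Big(1-\tfrac12\big(u/\sqrt n-\lambda j\big)_+\Big)=(1+o(1))e^{-Au^2}.$$

This gives the first bound. It also shows that $\mathbb P(Z>\delta\sqrt n)=O(n^{-2})$, which is negligible.

Let $\zeta_j=\lambda\sqrt n\,j$. These points have spacing $1/(4A\sqrt n)$. Omitting one factor changes the product by a factor $1+o(1)$. Hence, for $u+\zeta_j\le\delta\sqrt n$, the probability that the $j$th node is the minimizer and that $\xi\in du$ is

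$$(1+o(1))\,e^{-A(u+\zeta_j)^2}\,\frac{du}{2\sqrt n}.$$

Bounding the decreasing sum over $j$ by an integral gives

$$\mathbb P(\xi>x,\ Z\le\delta\sqrt n)\le C\int_x^\infty\!\!\int_0^\infty e^{-Ax^2-2Ax(u-x+\zeta)}\,d\zeta\,du\le Cq(x).$$

For (9), keep only $x+1/x\le u\le x+2/x$ and $\zeta_j\le1/x$. There are at least $c\sqrt n/x$ such indices, and $(u+\zeta_j)^2\le x^2+15$ throughout this region. ∎

Write the gap of the held end in round $r$ as $H_r/\sqrt n$. Let $Y/\sqrt n$ be the least score on the side whose origin is the held end. The active end of a fresh round has gap at most $\eta$, and nodes farther than $W$ from an origin have score above $\delta$. The description of regular calls therefore gives the following rule.

> (∗) In a fresh round, suppose that $Z\le x_1$ and $Z+\eta\sqrt n<H_r+Y$. Then the active end moves to the node defining $\xi$. If round $r+1$ is played, its held end is unchanged when $\xi<H_r$, and is that node when $\xi>H_r$.

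Here $\eta\sqrt n=o(1)$. While (∗) applies, $H_r$ is a running maximum. When it fails, $H_r$ may collapse. The next proposition shows that collapses do not keep $H_r$ small for long.

**Proposition 9.** *The expected number of fresh rounds with $H_r\le x_2$ is $O(Kn^{-1/200})$.*

**Proof.** For a constant $u>0$, call the held end $o=o^\sigma$ *$u$-protected* if each of the $W$ nodes next to it satisfies

$$a_i^\sigma+\frac hn|i-o|\ge\frac u{\sqrt n}.$$

This implies $Y\ge u$, and it persists as long as the held end is unchanged. By Proposition 7, its probability given $\mathcal F_r$ is at least

$$\prod_{j=1}^W\Big(1-\big(u/\sqrt n-hj/n\big)_+\Big)\ge e^{-u^2/h}. \tag{10}$$

Conditioning on protection only places lower bounds smaller than $\delta$ on individual variables $a_i^\sigma$, all far from the active end. Thus Proposition 8 remains valid in the current round, and (10) remains valid at the start of the next.

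Let $\theta=1/200$. Below we choose constants $z\in(0,1)$ and $x_0\ge6/z$, with $e^{-z^2/h}\ge1/2$. Define

$$f(x)=\begin{cases}0,&x<x_0,\\ \exp(\theta\min\{x,x_1\}^2),&x\ge x_0,\end{cases}\qquad F=f(x_1)\le n^{1/400}.$$

If round $r$ is played, let $\Psi_r=f(H_r)$ when the held end is $z$-protected, and let $\Psi_r=0$ otherwise. If round $r$ is not played, let $\Psi_r=F$. Put $\Delta_r=\mathbb E(\Psi_{r+1}-\Psi_r\mid\mathcal F_r)$. Although $\Psi_r$ is not determined by $\mathcal F_r$, the expectations telescope:

$$\sum_{r<K}\mathbb E\,\Delta_r\le F. \tag{11}$$

Unplayed rounds have $\Delta_r=0$, and all rounds have $\Delta_r\ge-F$. For a fresh round we distinguish three cases.

*Case 1: $x=H_r$ lies in $[x_0,x_1-1]$.* If the held end is not $z$-protected, $\Psi$ cannot decrease. Condition on its being $z$-protected, which has probability at least $1/2$.

The event $Z>x+z/2$ has probability at most $3x^2e^{-Axz}q(x)$, and it causes a loss of at most $f(x)$. Outside this event, (∗) applies, and both $Z$ and $\xi$ can be read from the pivot. If $\xi<x$, there is no loss. If $\xi>x$, then (10) for the new held end shows that the mean increment is at least

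$$f(\xi)e^{-z^2/h}-f(x)\ge\tfrac12\big(f(\xi)-f(x)\big)-f(x)z^2/h.$$

The same bound holds if the next round is not played.

On the event in (9), we have $Z\le x+z/2$ and $f(\xi)\ge(1+2\theta)f(x)$. The overall mean increment is therefore at least

$$f(x)q(x)\big(c\theta-Cz^2/h-3x^2e^{-Axz}\big),$$

where $c,C$ are the constants of Proposition 8. Choose $z$ so small that $Cz^2/h\le c\theta/3$. Then choose $x_0$ so large that the last term is at most $c\theta/3$ for all $x\ge x_0$ and $A\ge1/(32h)$. With a new constant $c$, we obtain $\Delta_r\ge cq(x)>0$. In particular, $\Delta_r\ge cn^{-1/200}$ if $x\le x_2$.

*Case 2: $H_r<x_0$.* Here $\Psi_r=0$. By (9) and (10), with probability at least a positive constant, the held end is $(x_0+4)$-protected and $x_0\le\xi\le Z\le x_0+3$. Then (∗) applies, and (10) gives $\Psi_{r+1}\ge1$ with conditional probability at least $1/2$. Hence $\Delta_r\ge c$.

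*Case 3: $H_r>x_1-1$.* If $Z\le x_1-2$, then (∗) applies with $\xi<H_r$, and $\Psi$ does not decrease. Consequently,

$$\Delta_r\ge-3Fe^{-A(x_1-2)^2}\ge-n^{1/400-1/64+o(1)}\ge-n^{-1/100}.$$

Let $N$ count the fresh rounds with $H_r\le x_2$. Combining the three cases with (11) and Proposition 7 gives

$$cn^{-1/200}\,\mathbb E N\le F+Kn^{-1/100}+F(1+Kn^{-1/5})=O(Kn^{-1/100}).\qquad∎$$

**Proposition 10.** *If $M\le\delta$, then $T\ge cn^{5/4}\ln^{1/4}n$ with probability $1-o(1)$.*

**Proof.** Call a played round *strong* if it is fresh, $H_r>x_2$ and $Z\le x_2/2$. Call it *weak* otherwise. By Propositions 7–9, the expected number of weak rounds is $O(Kn^{-b})$, where $b=1/25600$.

We first show that weak rounds cover little distance. If the steep call of round $r$ is regular, let $D_r$ be the absolute difference between the end gaps of its level call. Put $D_r=\infty$ if there is no such level call. The level call has slope at least $D_r/n$, so on $G$ its jump is at most $C_1\sqrt{n(\ln n)/D_r}$.

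For $D_r\le u$ to occur, one of the $2W$ nodes near the ends of the steep call must have $a_i^\sigma$ within $u$ of the gap of the opposite end. Here $\sigma$ is the side whose origin is the nearer end. Conditional densities are at most 1, so $\mathbb P(D_r\le u\mid\mathcal F_r)\le4Wu$. With $u_0=n^{-1/2-b}$, integration by parts gives

$$\mathbb E\big(D_r^{-1/2}\,\mathbf 1\{D_r\le u_0\}\big)\le8W\sqrt{u_0}.$$

Separate the rounds according to whether $D_r\le u_0$. The total jump of the level calls in weak rounds, counted on $G$, has expectation at most

$$C\sqrt{n\ln n}\,\big(KW\sqrt{u_0}+Kn^{-b}u_0^{-1/2}\big)=O(n^{1-b/2}\ln^2n).$$

By Markov's inequality, it is $o(n)$ with probability $1-o(1)$. On $G$, all steep calls in played rounds together jump at most $KW=o(n)$.

If $K$ rounds are played, then $T\ge Kn/3$ and we are done. Otherwise, on $G$, the length falls from at least $n/2$ to below $n/3$ during the played rounds. Outside an event of probability $o(1)$, the level calls of strong rounds then have total jump at least $n/7$. These jumps have disjoint interiors.

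By (∗), each strong round has $D_r\ge x_2/(2\sqrt n)$. Apply Proposition 3 with $\gamma=1$ and $\lambda_0=x_2/(2n^{3/2})$. With probability $1-o(1)$, any such set of calls has at least $c(n\ln n)^{1/4}$ members. Each of them has length at least $n/4$. ∎

**Proposition 11.** *In model (3), with shifts uniform on $[-1,1]$, fixed $w\in[0,1)$ and any deterministic $y_0,y_n\in[-h,h]$,*

$$\mathbb E\,T=\Theta\big(n^{3/2}\sqrt M+n^{5/4}\ln^{1/4}n\big).$$

*The constants depend only on $w$, and the lower bound holds with probability $1-o(1)$.*

**Proof.** The upper bound is Proposition 6. If $M\le\delta$, the second term dominates up to a constant, and Proposition 10 applies.

If $M>\delta$, the first term dominates. On $G$, calls of length at least $n/4$ have $R^\pm\le2C_1\sqrt{(\ln n)/n}<M/4$. Propositions 3 and 4, with $\lambda_0=M/(4n)$, give at least $c\sqrt{nM}$ such calls with probability $1-o(1)$. ∎

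The standard Douglas–Peucker algorithm scans a chain for the point farthest from the line through its ends. It splits the chain there if the distance exceeds a given tolerance, and recurses on both parts.

**Proposition 12.** *Let $X_0,\ldots,X_n\in[-1,1]$ be independent, with a common law satisfying (4) and $\mathbb P(|X_i|<1)>0$. For any fixed tolerance in $[0,1)$, the standard Douglas–Peucker algorithm takes expected time $\Theta(n^{1+1/(\gamma+1)})$ on the points $(i,X_i)$. For noise uniform on $[-1,1]$, this is $\Theta(n^{3/2})$.*

**Proof.** Take $w=0$, $y_0=X_0$ and $y_n=X_n$. Within a call, the distance to the line is the vertical distance divided by $\sqrt{1+\lambda^2}$. The algorithm therefore chooses the same pivots as Algorithm 1, but may stop earlier. The upper bound of Proposition 5 applies.

For the lower bound, condition on values of $X_0,X_n$ with $M>0$, which occur with positive probability. The proof of Proposition 5 uses only the first call and anchored calls, all of which have slope $O(1/n)$. In that proof, anchored calls have a violation above $h=1$. In the first call $R^\pm\to0$ in probability, so its violation is at least $1-o(1)$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, the tolerance stops none of these calls. Fatou's lemma removes the conditioning. ∎

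## REFERENCES

[1] G.B. Dantzig, A control problem of Bellman, Manage Sci 17 (1971), 542–546.

[2] C. Daskalakis, I. Diakonikolas, and M. Yannakakis, How good is the Chord algorithm?, SIAM J Comput 45 (2016), 811–858.

[3] D.H. Douglas and T.K. Peucker, Algorithms for the reduction of the number of points required to represent a digitized line or its caricature, Can Cartogr 10 (1973), 112–122.

[4] K. Fagerholt, G. Laporte, and I. Norstad, Reducing fuel emissions by optimizing speed on shipping routes, J Oper Res Soc 61 (2010), 523–529.

[5] J. Hershberger and J. Snoeyink, Speeding up the Douglas–Peucker line-simplification algorithm, Technical Report TR-92-07, University of British Columbia, 1992.

[6] L.M. Hvattum, I. Norstad, K. Fagerholt, and G. Laporte, Analysis of an exact algorithm for the vessel speed optimization problem, Networks 62 (2013), 132–135.

[7] D.T. Lee and F.P. Preparata, Euclidean shortest paths in the presence of rectilinear barriers, Networks 14 (1984), 393–410.

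[8] B. Manthey and T. Tantau, Smoothed analysis of binary search trees and quicksort under additive noise, Proc MFCS 2008, Lecture Notes in Computer Science 5162, Springer, 2008, pp. 467–478.

[9] I. Norstad, K. Fagerholt, and G. Laporte, Tramp ship routing and scheduling with speed optimization, Transp Res C 19 (2011), 853–865.

[10] M.H. Overmars and J. van Leeuwen, Further comments on Bykat's convex hull algorithm, Inf Process Lett 10 (1980), 209–212.

[11] U. Ramer, An iterative procedure for the polygonal approximation of plane curves, Comput Graph Image Process 1 (1972), 244–256.

[12] M.H.H. Schoot Uiterkamp, M.E.T. Gerards, and J.L. Hurink, On a reduction for a class of resource allocation problems, arXiv:2008.11829, 2020.

[13] F. Staals, HGeometry, version 0.7.0.0, documentation of the module Algorithms.Geometry.PolyLineSimplification.DouglasPeucker, Hackage.
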